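# A Short Proof of One-Pass Convergence for Hierarchical Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical sparse coding penalizes a vector by a sum of $\ell_2$- or $\ell_\infty$-norms over groups of variables that are nested or disjoint. Jenatton, Mairal, Obozinski and Bach showed that the proximal operator of this penalty is obtained exactly by one pass over the groups, from the leaves to the root. We give a short proof that treats both norms together. We remove the first group, observe that the rest of the pass acts on its variables as a projection onto a ball, and conclude with a single inequality. The argument uses no duality theorem, no description of a subdifferential, and no formula for the elementary proximal operators.

## 1. Introduction

Sums of norms over nested groups of variables were proposed by Zhao et al. (2009) to select variables along a tree. Problems regularized by such a penalty $\Omega$ can be solved by proximal gradient methods (e.g., Beck and Teboulle, 2009), provided that one can quickly solve the *proximal problem*

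$$
\min_{\mathbf w\in\mathbb R^p}\ \frac12\|\mathbf u-\mathbf w\|_2^2+\lambda\Omega(\mathbf w),\qquad \mathbf u\in\mathbb R^p,\ \lambda\ge 0. \tag{1}
$$

Because the groups overlap, this problem does not separate. The main theorem of Jenatton et al. (2011, Section 3.3) states that, for the $\ell_2$- and $\ell_\infty$-norms, it is nevertheless solved by visiting each group once.

The proofs we know examine what a step of the procedure does to the groups visited before it, and need a different computation for each norm. We look instead at all the later steps together. By induction they solve a minimization problem, and minimality gives the information we need.

This paper makes two contributions:

- We prove the theorem in full, for both norms, all weights and all admissible orders of the groups. The two norms are distinguished in only one place, where we use that an $\ell_\infty$-ball is a box.
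- We recover from the same argument the two other forms of the result: the composition formula for the proximal operator, and the optimality of the dual variables.

### 1.1 Notation

For $\mathbf w$ in $\mathbb R^p$ and $g\subseteq\{1,\dots,p\}$, we write $\mathbf w_g$ for the subvector of size $|g|$ indexed by $g$. Except in Appendix B, $\|\cdot\|$ is either the $\ell_2$- or the $\ell_\infty$-norm, and $\|\cdot\|_*$ is respectively the $\ell_2$- or the $\ell_1$-norm. For a convex function $\varphi:\mathbb R^p\to\mathbb R$, we denote by $\mathrm{Prox}_\varphi(\mathbf u)$ the unique minimizer of $\frac12\|\mathbf u-\cdot\|_2^2+\varphi$. The Euclidean projection onto a nonempty closed convex set $K$ is $\Pi_K$.

We use two textbook facts. The first is that $\|\mathbf a\|=\max_{\|\boldsymbol\zeta\|_*\le1}\boldsymbol\zeta^\top\mathbf a$. The second is that, for $\boldsymbol\xi$ in $K$,

$$
\boldsymbol\xi=\Pi_K(\mathbf u)\iff(\boldsymbol\zeta-\boldsymbol\xi)^\top(\mathbf u-\boldsymbol\xi)\le0\ \text{ for all }\boldsymbol\zeta\in K. \tag{2}
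$$

Section 2 describes the procedure and reviews the earlier proofs. Section 3 contains the new proof, and Section 4 compares it with them.

## 2. Problem Statement and Related Work

A family of groups is *tree-structured* if any two of its members are nested or disjoint. Such a family can always be listed as in the following definition, for instance by increasing size.

**Definition 1 (Ordered tree-structured groups).** *A list $\mathcal G=(g_1,\dots,g_m)$ of distinct nonempty subsets of $\{1,\dots,p\}$ is ordered and tree-structured if, whenever $k<l$, either $g_k\subseteq g_l$ or $g_k\cap g_l=\emptyset$.*

We do not require the groups to cover $\{1,\dots,p\}$, so the definition remains satisfied when the first group is deleted. Given positive weights $\omega_g$, we set

$$
\Omega(\mathbf w)\triangleq\sum_{g\in\mathcal G}\omega_g\|\mathbf w_g\|,\qquad t_g\triangleq\lambda\omega_g .
$$

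Let $K_g$ be the set of vectors $\boldsymbol\zeta$ in $\mathbb R^p$ that vanish outside $g$ and satisfy $\|\boldsymbol\zeta\|_*\le t_g$. Then

$$
t_g\|\mathbf w_g\|=\max_{\boldsymbol\zeta\in K_g}\boldsymbol\zeta^\top\mathbf w\quad\text{for all }\mathbf w\in\mathbb R^p. \tag{3}
$$

The procedure under study is the following.

> **Algorithm 1** (One pass over the groups).
>
> 1. Set $\mathbf v\leftarrow\mathbf u$.
> 2. For $g=g_1,\dots,g_m$, set $\boldsymbol\xi^g\leftarrow\Pi_{K_g}(\mathbf v)$ and then $\mathbf v\leftarrow\mathbf v-\boldsymbol\xi^g$.
> 3. Return $\mathbf v$.

Computing $\Pi_{K_g}(\mathbf v)$ amounts to projecting $\mathbf v_g$ onto the $\|\cdot\|_*$-ball of radius $t_g$ and padding with zeros. This is therefore Algorithm 2 of Jenatton et al. (2011). It is also the first pass, started from zero, of their block coordinate method for the dual problem, which up to a sign and an additive constant reads

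$$
\min\ \frac12\Big\|\mathbf u-\sum_{g\in\mathcal G}\boldsymbol\zeta^g\Big\|_2^2\quad\text{s.t.}\quad\boldsymbol\zeta^g\in K_g\ \text{ for all } g\in\mathcal G. \tag{4}
$$

### 2.1 Dual Approach

Jenatton et al. (2011) obtain optimality conditions for (1) and (4) from conic duality. Their key lemma says that the condition attached to a group survives the update of a larger group. They prove it from the equality case of the Cauchy–Schwarz inequality for $\ell_2$, and from an analysis of signs and maximal coordinates for $\ell_\infty$. An induction then carries all the conditions through the pass.

### 2.2 Subdifferential Approaches

Liu and Ye (2010) treat the $\ell_2$ case by checking the subgradient optimality condition on the explicit solution. The simplest route we know is that of Yu (2013), who shows that

$$
\big[\,\partial\varphi(\mathbf x)\subseteq\partial\varphi(\mathrm{Prox}_\psi(\mathbf x))\ \text{ for all }\mathbf x\,\big]\ \Longrightarrow\ \mathrm{Prox}_{\psi+\varphi}=\mathrm{Prox}_\psi\circ\mathrm{Prox}_\varphi ;
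$$

see also Shi et al. (2016, Section 2.2.7) and Adly et al. (2017, Proposition 2.13). The work then lies in verifying the inclusion.

For $\ell_2$, one uses that the elementary proximal operator rescales its group, and that subgradients of a positively homogeneous function survive rescaling. For $\ell_\infty$ the operator is not a rescaling, and a second argument is needed. One shows that it clips the coordinates at a common level, describes the subdifferential of the $\ell_\infty$-norm by signs and maximal coordinates, and checks that clipping loses no subgradient.

From these works we keep one idea: it suffices that the vector subtracted at a step remain a subgradient at the final point. What is new, to our knowledge, is the way this is established.

## 3. Exactness of the Procedure

We start with an elementary property of the two norms, and then prove the theorem.

### 3.1 Projection onto a Ball

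The following lemma concerns a ball of the norm $\|\cdot\|$ itself, and not of its dual.

**Lemma 2 (Projection onto a ball).** *Let $r\ge0$, and let $\mathbf b$ be the Euclidean projection of a vector $\mathbf a$ onto $B\triangleq\{\mathbf z:\|\mathbf z\|\le r\}$. Then*

$$
\|\mathbf a-\mathbf b\|\le\|\mathbf a\|-\|\mathbf b\|.
$$

**Proof.** If $\mathbf a$ is in $B$, then $\mathbf b=\mathbf a$. Otherwise, $\mathbf c\triangleq r\mathbf a/\|\mathbf a\|$ is in $B$, and

$$
\|\mathbf a-\mathbf b\|\le\|\mathbf a-\mathbf c\|=\|\mathbf a\|-r\le\|\mathbf a\|-\|\mathbf b\|.
$$

For $\ell_2$, the first inequality is the definition of $\mathbf b$. For $\ell_\infty$, it holds coordinate by coordinate, since $B$ is a box and so $\mathbf b_j$ is the point of $[-r,r]$ nearest to $\mathbf a_j$. ∎

### 3.2 Convergence in One Pass

**Proposition 3 (Convergence in one pass; Jenatton et al., 2011).** *Let $\mathcal G$ be ordered and tree-structured, and let $\|\cdot\|$ be the $\ell_2$- or the $\ell_\infty$-norm. For every $\mathbf u$ in $\mathbb R^p$, the output $\mathbf v$ of Algorithm 1 is the solution of problem (1).*

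**Proof.** We use induction on the number of groups. With no group, $\mathbf v=\mathbf u$ is the solution. Otherwise, let $g$ be the first group, $\boldsymbol\xi\triangleq\Pi_{K_g}(\mathbf u)$ and $\mathbf x\triangleq\mathbf u-\boldsymbol\xi$. The remaining steps form a pass over the other groups started from $\mathbf x$, so by induction $\mathbf v$ minimizes

$$
F(\mathbf w)\triangleq\frac12\|\mathbf x-\mathbf w\|_2^2+\sum_{h\ne g}t_h\|\mathbf w_h\|.
$$

Expanding the square with $\mathbf u=\mathbf x+\boldsymbol\xi$, the objective of (1) equals, up to an additive constant,

$$
F(\mathbf w)+\big[\,t_g\|\mathbf w_g\|-\boldsymbol\xi^\top\mathbf w\,\big].
$$

The bracket is nonnegative by (3), and it vanishes at $\mathbf x$ by (2) and (3). It suffices to show that it also vanishes at $\mathbf v$, since $\mathbf v$ then minimizes both terms.

Every other group contains $g$ or is disjoint from it. Replacing the block $\mathbf v_g$ by any $\mathbf z$ with $\|\mathbf z\|\le\|\mathbf v_g\|$ therefore increases none of the norms $\|\mathbf v_h\|$. As $\mathbf v$ minimizes $F$, no such $\mathbf z$ is closer than $\mathbf v_g$ to $\mathbf x_g$ in Euclidean distance. In other words, $\mathbf v_g$ is the projection of $\mathbf x_g$ onto the $\|\cdot\|$-ball of radius $\|\mathbf v_g\|$. Using (3) and then Lemma 2,

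$$
\boldsymbol\xi^\top\mathbf v=\boldsymbol\xi^\top\mathbf x-\boldsymbol\xi^\top(\mathbf x-\mathbf v)\ \ge\ t_g\|\mathbf x_g\|-t_g\|\mathbf x_g-\mathbf v_g\|\ \ge\ t_g\|\mathbf v_g\|. \tag{5}
$$

Hence the bracket vanishes at $\mathbf v$. ∎

### 3.3 Composition of Proximal Operators and Dual Optimality

Let $\mathrm{Prox}^g$ be the proximal operator on $\mathbb R^p$ of $\mathbf w\mapsto t_g\|\mathbf w_g\|$. For a single group, Proposition 3 is the classical identity $\mathrm{Prox}^g=\mathrm{Id}-\Pi_{K_g}$ of Moreau (1962). Each step of Algorithm 1 thus applies one of these operators, and the proposition can be restated as follows.

**Corollary 4 (Composition of proximal operators).** *Under the assumptions of Proposition 3,*

$$
\mathrm{Prox}_{\lambda\Omega}=\mathrm{Prox}^{g_m}\circ\cdots\circ\mathrm{Prox}^{g_1}.
$$

The dual problem played no part in the proof, but inequality (5) shows that the pass solves it too. The verification is in Appendix A.

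**Corollary 5 (Optimality of the dual variables).** *Under the same assumptions, the vectors $(\boldsymbol\xi^g)_{g\in\mathcal G}$ computed by Algorithm 1 solve problem (4), and $\boldsymbol\xi^g=\Pi_{K_g}(\mathbf v+\boldsymbol\xi^g)$ for every $g$.*

## 4. Discussion

Sections 3.1 and 3.2 contain the whole proof. Compared with the original argument, it dispenses with conic duality, the Karush–Kuhn–Tucker conditions, and the case analysis for nested projections.

The route of Yu (2013) is already brief for $\ell_2$ once the form of the elementary operator is known, but it calls for a separate and longer verification for $\ell_\infty$. Here one argument covers both norms, and neither verification is needed. We never determine what a step of the algorithm does to the coordinates, and in particular we never solve the projection onto an $\ell_1$-ball. Signs, ties between maximal coordinates and groups set to zero need no attention. The saving comes from using the induction hypothesis twice: it shows that $\mathbf v$ minimizes one term of the objective, and it identifies $\mathbf v_g$ as a projection onto a ball.

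The proof also locates the role of the norm. Every step is valid for any $\ell_q$-norm, except the first inequality in the proof of Lemma 2. That inequality holds when the point of a ball that is nearest in Euclidean distance is also nearest in the norm defining the ball. Some restriction on $q$ is necessary, as recalled in Appendix B.

## Appendix A. Proof of Corollary 5

Each group $g$ is the first group of a final segment of the pass, and this segment has the same output $\mathbf v$. Applying (5) to it, and then (3), gives

$$
(\boldsymbol\xi^g)^\top\mathbf v\ \ge\ t_g\|\mathbf v_g\|\ \ge\ \boldsymbol\zeta^\top\mathbf v\quad\text{for all }\boldsymbol\zeta\in K_g .
$$

By (2), this means that $\boldsymbol\xi^g=\Pi_{K_g}(\mathbf v+\boldsymbol\xi^g)$. Moreover, summing over the groups yields $(\sum_g\boldsymbol\zeta^g-\sum_g\boldsymbol\xi^g)^\top\mathbf v\le0$ for every feasible family $(\boldsymbol\zeta^g)$. Since $\mathbf v=\mathbf u-\sum_g\boldsymbol\xi^g$, a second use of (2) shows that $\sum_g\boldsymbol\xi^g$ is the projection of $\mathbf u$ onto the compact convex set $\sum_gK_g$. This is optimality in (4). ∎

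## Appendix B. Counterexample for the Other $\ell_q$-Norms

Jenatton et al. (2011, Appendix C) show that one pass is not exact in general when $q\notin\{1,2,\infty\}$. We give an instance that can be checked directly. It is not used above.

Let $\|\cdot\|$ be the $\ell_q$-norm with $1<q<\infty$, and let $J$ be its gradient. Take $g=\{1,2\}$, $h=\{1,2,3\}$ and $t_g=t_h=1$, and set

$$
\mathbf v\triangleq(1,2,0)^\top,\qquad\mathbf x\triangleq\mathbf v+J(\mathbf v),\qquad\mathbf u\triangleq\mathbf x+J(\mathbf x).
$$

The third coordinates of $\mathbf v$ and $\mathbf x$ are zero, so at these points $J$ is also the gradient of $\mathbf w\mapsto\|\mathbf w_g\|$. By stationarity, $\mathrm{Prox}^g(\mathbf u)=\mathbf x$ and $\mathrm{Prox}^h(\mathbf x)=\mathbf v$. Since Moreau's identity holds for every norm, the pass returns $\mathbf v$.

If $\mathbf v$ solves (1), then $\mathbf u-\mathbf v=2J(\mathbf v)$, that is, $J(\mathbf x)=J(\mathbf v)$. For $\mathbf w_1,\mathbf w_2>0$ we have $J(\mathbf w)_2/J(\mathbf w)_1=(\mathbf w_2/\mathbf w_1)^{q-1}$, so this forces $\mathbf x_2=2\mathbf x_1$. Subtracting $\mathbf v$ gives $J(\mathbf v)_2=2J(\mathbf v)_1$. Hence $2^{q-1}=2$, and $q=2$.
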